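# Continuous and Additive Redundancy for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information is continuous, and it is additive over independent systems. In the partial information decomposition (PID), it has not been known whether a redundancy measure for arbitrarily many sources can have both properties and obey the Williams–Beer axioms. We prove that it can. In the first part of this paper, we relax the Blackwell order and obtain an additive measure that keeps the multivariate Blackwell property of Kolchinsky's Blackwell redundancy. Unlike Blackwell redundancy, it is continuous whenever the target has full support, with a modulus that does not depend on the number of sources. In the second part, we show that no order on channels gives continuity when the support of the target changes. We then define a second additive measure by a convex program over couplings. It gives up the Blackwell property, but it is continuous on all distributions and monotone in the target.

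## 1. Introduction

Measures of information are usually computed from estimated probabilities, and they are often applied to systems made of independent parts. Two properties of mutual information make this possible. It is *continuous*, so a small error in the distribution causes a small error in the result. It is *additive*, so independent parts can be analyzed separately.

The partial information decomposition [1] asks how the information that sources $X_1,\dots,X_n$ carry about a target $Y$ is shared among them. Its central quantity is *redundancy*, the information available from every source. Rauh et al. [2] examined the main two-source proposals and found only one that is both continuous and additive, the BROJA measure [3]. That measure relies on inclusion-exclusion and is defined only for two sources.

Kolchinsky [4] dropped inclusion-exclusion and defined redundancy as the most information in a channel that lies below every source in a chosen order. With the Blackwell order, this gives *Blackwell redundancy*. It applies to any number of sources and is additive [2], but it is discontinuous: an arbitrarily small change to one source can take it from its largest possible value to zero. The other additive multivariate measures considered in [2] are also discontinuous. It is therefore natural to suspect that, with many sources, additivity forces discontinuity.

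We show that it does not, by two constructions.

In part I (Section 4), we construct orders that approach the Blackwell order but tolerate small perturbations of the sources. Each gives an additive redundancy that is continuous when the target has full support. Averaging over these orders restores the decision-theoretic meaning of unique information. The result has every property credited to Blackwell redundancy in the comparison table of [4], and it can be estimated from $O(\log n)$ samples.

In part II (Section 5), we allow the support of the target to change. This requires a definition that is not based on an order between channels. We give one that is additive and continuous without any support condition.

Section 6 compares the measures, and Section 7 discusses what remains open. Proofs are in the appendices.

## 2. Notation and Preliminaries

All random variables have finitely many outcomes, and target outcomes of probability zero are deleted. Information is measured in nats in proofs and in bits in examples. We write $\|\cdot\|$ for total variation distance, $D$ for relative entropy, and $[n]=\{1,\dots,n\}$.

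A *channel* $A$ on $\mathcal Y$ assigns an output distribution $A_y$, called a *row*, to each $y\in\mathcal Y$. For a prior $p$ on $\mathcal Y$, we write $I_p(A)$ for the mutual information between input and output. The product channel $A\otimes B$ has rows $A_y\otimes B_u$. The channel of source $i$ is $W_i=P_{X_i|Y}$.

The *Blackwell order* [5] is defined by $A\prec B$ if there is a channel $\kappa$ with $A_y=\kappa B_y$ for all $y$.

## 3. Background on Continuity and Additivity

A redundancy measure $I_\cap(X_1;\dots;X_n\to Y)$ is defined for every $n\ge1$ and is invariant under relabeling of outcomes. The *Williams–Beer axioms* [1,4] are the following.

- *Symmetry:* the order of the sources does not matter.
- *Self-redundancy:* $I_\cap(X_1\to Y)=I(X_1;Y)$.
- *Monotonicity:* adding a source does not increase $I_\cap$.
- *Deterministic equality:* adding a source that determines one of the others leaves $I_\cap$ unchanged.

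We also consider several further properties from the literature [3,4,6,7].

- *Independent identity:* $I_\cap(X_1;X_2\to(X_1,X_2))=0$ when $X_1$ and $X_2$ are independent.
- *Target equality:* adding $Y$ as a source leaves $I_\cap$ unchanged.
- *Target monotonicity:* replacing $Y$ by a function of $Y$ does not increase $I_\cap$.
- *Pairwise marginals:* $I_\cap$ depends only on $P_Y,W_1,\dots,W_n$.
- *Blackwell property:* the unique information $I(X_i;Y)-I_\cap$ is zero if and only if $W_i\prec W_j$ for all $j$.

A measure is *additive* if, whenever $(X_1,\dots,X_n,Y)$ is independent of $(X_1',\dots,X_n',Y')$,

$$I_\cap\big((X_1,X_1');\dots;(X_n,X_n')\to(Y,Y')\big)=I_\cap(X_1;\dots;X_n\to Y)+I_\cap(X_1';\dots;X_n'\to Y').$$

A measure is *fully continuous* if it is a continuous function of the joint distribution on any fixed alphabets. It is *channel continuous* if it is continuous on those joint distributions for which $P_Y$ has full support. Channel continuity places no restriction on the ranks or the zero entries of the source channels.

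Given an ordering relation $\sqsubset$, Kolchinsky [4] defines

$$I_\cap(X_1;\dots;X_n\to Y)=\sup_Q I(Q;Y)\quad\text{such that}\quad Q\sqsubset X_i\ \text{ for all } i.\tag{1}$$

When $\sqsubset$ compares channels, we identify $Q$ and $X_i$ with their channels from $Y$. The Blackwell order gives Blackwell redundancy $I_\cap^\prec$, which has the Blackwell property [4, Section 5.2].

The following example from [2] shows that $I_\cap^\prec$ is not channel continuous. Let $Y$ be uniform on $\{0,1,2\}$. Take binary sources, conditionally independent given $Y$, with

$$P(X_1=1\mid Y=0,1,2)=\left(0,\tfrac12,1\right),\qquad P(X_2=1\mid Y=0,1,2)=\left(0,\tfrac{1+a}2,1\right).\tag{2}$$

At $a=0$ the channels coincide and $I_\cap^\prec=2/3$ bit. For $a\neq0$, a channel below both sources must satisfy

$$Q_1=\tfrac12Q_0+\tfrac12Q_2=\tfrac{1-a}2Q_0+\tfrac{1+a}2Q_2.$$

Its rows are then all equal, so $I_\cap^\prec=0$.

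Since [2], another additive two-source measure has been proposed [8], and the properties of existing measures have been surveyed in [9]. To our knowledge, no measure for arbitrary $n$ has been shown to combine the Williams–Beer axioms and additivity with either form of continuity.

## 4. Part I: Redundancy from Relaxed Blackwell Orders

### 4.1. The Relaxed Blackwell Orders

The discontinuity in Equation (2) arises because each source must simulate $Q$ exactly. We allow a simulation error, but require the source to compensate by being better than $Q$ at distinguishing outcomes of the target.

We measure the error by the weighted deficiency [10,11],

$$\delta_p(A,B)=\min_\kappa\sum_y p(y)\,\|A_y-\kappa B_y\|.$$

Under the prior $p$, and for any utility function with values in $[0,1]$, an agent who observes $B$ instead of $A$ loses at most $\delta_p(A,B)$ in expected utility. We measure the compensation using Bhattacharyya coefficients:

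$$\rho_A(y,y')=\sum_x\sqrt{A_y(x)A_{y'}(x)},\qquad G_p(A,B)=\sum_{y,y'}\sqrt{p(y)p(y')}\,\big[\rho_A(y,y')-\rho_B(y,y')\big].$$

For $0\le\lambda<\infty$, we write $A\sqsubset_\lambda B$ if, for **every** prior $p$,

$$I_p(A)\le I_p(B),\tag{3}$$

$$\delta_p(A,B)\le\lambda\,G_p(A,B).\tag{4}$$

For $\lambda=\infty$ we require only (3). This is the "more capable" order of Körner and Marton [12].

**Lemma 1.** *Let $0\le\lambda\le\infty$.*

1. *The relation $\sqsubset_\lambda$ is reflexive and transitive. It equals $\prec$ at $\lambda=0$, and $A\sqsubset_\lambda B$ implies $A\sqsubset_{\lambda'}B$ for $\lambda'\ge\lambda$.*
2. *If $A\sqsubset_\lambda B$ and $A'\sqsubset_\lambda B'$, then $A\otimes A'\sqsubset_\lambda B\otimes B'$.*
3. *If $Q\sqsubset_\lambda B\otimes B'$, then for each fixed $u$ the channel $y\mapsto Q_{(y,u)}$ lies below $B$ in $\sqsubset_\lambda$.*

For $\lambda>0$, these orders have a stability property that the Blackwell order lacks. Let $Q^\eta$ be the channel that replaces the output of $Q$, with probability $\eta$, by a uniformly random output.

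**Lemma 2.** *Let $0<\lambda\le\infty$ and $0<\eta<1$. If $Q\sqsubset_\lambda W$, then $Q^\eta\sqsubset_\lambda W'$ for all channels $W'$ in a neighborhood of $W$.*

The difficulty is that one neighborhood must work for all priors, including those at which both sides of (3) and (4) tend to zero.

### 4.2. Additivity and Continuity

Let $I_\cap^\lambda$ be the redundancy defined by Equation (1) with the order $\sqsubset_\lambda$.

**Theorem 3.** *For $0<\lambda\le\infty$, the measure $I_\cap^\lambda$ satisfies the Williams–Beer axioms, Independent identity, Target equality and Pairwise marginals. In addition:*

1. *It is additive.*
2. *It is channel continuous. As a function of $P_Y$ and the rows of the source channels, it has a modulus of continuity that depends only on $\lambda$, $|\mathcal Y|$ and $\max_i|\mathcal X_i|$. The size of a perturbation is the largest change in $P_Y$ or in any one row.*
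3. *As $\lambda\downarrow0$, it decreases pointwise to $I_\cap^\prec$.*

The known proof that $I_\cap^\prec$ is additive [2] uses the chain rule and averages over one of the two targets. It relies on the Blackwell order being preserved by random preprocessing of the input. But an order with that property, if it respects mutual information, forces $Q$ to inherit every affine relation among the rows of a source. This is exactly what causes the discontinuity in Equation (2).

Our proof instead uses the inequality

$$I(Q;Y,Y')\le I(Q;Y\mid Y')+I(Q;Y'\mid Y),\tag{5}$$

which holds for independent $Y$ and $Y'$. It only requires that the order be preserved when one target is held fixed.

### 4.3. Recovering the Blackwell Property

No single order can give both channel continuity and the Blackwell property (Lemma 6 below). An average over orders can. For $\tau>0$, define the *averaged redundancy*

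$$\bar I_\cap^{\,\tau}=\frac1\tau\int_0^\tau I_\cap^\lambda\,d\lambda.\tag{6}$$

The following is our first main result.

**Theorem 4.** *For every $\tau>0$ and any number of sources, $\bar I_\cap^{\,\tau}$ is additive, is channel continuous, and has the Blackwell property. It satisfies the Williams–Beer axioms, Independent identity, Target equality and Pairwise marginals. Its modulus of continuity does not depend on $n$, and it decreases pointwise to $I_\cap^\prec$ as $\tau\downarrow0$.*

By Blackwell's theorem [5], a source has positive unique information under $\bar I_\cap^{\,\tau}$ exactly when it outperforms some other source in some decision problem.

The union information of [3,4,13] is also additive and continuous for every $n$ (Appendix E). Pairing it with $\bar I_\cap^{\,\tau}$ therefore makes all five terms in the decomposition of [4] additive and channel continuous: redundancy, synergy, and unique, union and excluded information.

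### 4.4. Estimation from Samples

Because the modulus does not depend on $n$, redundancy can be estimated even when there are many more sources than observations.

**Corollary 5.** *Fix $\tau,\varepsilon,\beta>0$ and a bound on the alphabet sizes. There is a constant $C$ such that, for all $n$, all $\alpha\in(0,1)$ and all systems with $\min_yP_Y(y)\ge\beta$, the following holds. Given at least $C\log(2n/\alpha)$ independent samples, the value of $\bar I_\cap^{\,\tau}$ on the empirical distribution is within $\varepsilon$ of its true value with probability at least $1-\alpha$.*

No estimator of $I_\cap^\prec$ has such a guarantee, even for two sources. For any fixed sample size, the systems in Equation (2) become statistically indistinguishable as $a\to0$, while their Blackwell redundancies remain $2/3$ bit apart.

### 4.5. Relation to Prior Work

Gomes and Figueiredo [14] first used the more capable order in Equation (1), so $I_\cap^\infty$ is their measure. They also proved the Williams–Beer axioms for general preorders. To our knowledge, the additivity and continuity of their measure are new. It does not have the Blackwell property [14]. The fact that the more capable order is preserved by products is classical [15].

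The redundancy bottleneck [16] is an earlier continuous relaxation of $I_\cap^\prec$. It depends on a weighting of the sources and can be positive when one source is independent of the target, so it does not satisfy the Williams–Beer axioms. Deficiencies have also been used to define two-source decompositions [11].

## 5. Part II: Redundancy from Cube Couplings

### 5.1. Limits of Ordering Relations

Consider the COPY gate $Y=(X_1,X_2)$, where the sources are uniform bits that disagree with probability $\theta$. Two outcomes of the target disappear at $\theta=0$, so channel continuity says nothing about this limit. In fact, no order on channels is continuous there.

**Lemma 6.** *Let $I_\cap$ be defined by Equation (1), where $\sqsubset$ is reflexive and $A\sqsubset B$ implies $I(A;Y)\le I(B;Y)$.*

1. *If $I_\cap$ has the Blackwell property, it is not channel continuous.*
2. *If $\sqsubset$ depends only on the channels, and not on $P_Y$, then $I_\cap$ is not fully continuous.*

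The second statement is essentially the COPY gate computation in [14].

### 5.2. Cube Redundancy

Let $Z=(X_1,\dots,X_n,Y)$ be the state of the system. Suppose that we resample the state while holding $X_1$ fixed, then resample it while holding $X_2$ fixed, and so on. Anything determined by every source survives all of these steps. We ask how little information about the original target can survive, if the steps must lead to the same final state in whatever order they are performed.

Formally, a *cube coupling* is a family of jointly distributed states $Z^S=(X_1^S,\dots,X_n^S,Y^S)$, one for each $S\subseteq[n]$, such that

$$Z^S\sim P_Z\qquad\text{and}\qquad X_i^S=X_i^{S\cup\{i\}}\ \text{ almost surely}\qquad\text{for all }S,\ i.\tag{7}$$

We define the *cube redundancy* as

$$I_\cap^\square(X_1;\dots;X_n\to Y)=\min I\big(Y^\varnothing;Z^{[n]}\big),\tag{8}$$

where the minimum is over cube couplings.

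The constraints (7) define a polytope. It is nonempty, because all the $Z^S$ can be taken equal. On this polytope the objective is $H(Y)+H(Z)-H(Y^\varnothing,Z^{[n]})$, which is convex. Thus (8) is a convex program, whose size is polynomial in the alphabet sizes for fixed $n$.

The following is our second main result.

**Theorem 7.** *For any number of sources, $I_\cap^\square$ is additive and fully continuous. It satisfies the Williams–Beer axioms, Independent identity, Target equality and Target monotonicity.*

The cube structure is what gives Deterministic equality. Two directions that preserve the same source can be merged by passing to their diagonal, so duplicating a source does not help to erase information.

Cube redundancy is zero whenever two of the sources are independent, whatever the target. In the terms of [17], it measures source redundancy and not mechanistic redundancy. It does not satisfy Pairwise marginals or the Blackwell property, as the AND gate in Section 6 shows.

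### 5.3. Relation to Prior Work

On the COPY gate, Blackwell redundancy equals Gács–Körner common information [4]. Cube redundancy is closer to Wyner's common information [18]. On any COPY gate, it lies between $I(X_1;X_2)$ and Wyner's quantity (Appendix E).

Couplings of many copies of a system that agree on prescribed variables are familiar from the inflation technique in causal inference [19]. Equation (7) was also motivated by network models in which every hidden cause is withheld from at least one party [20]. We are not aware of an earlier use of such couplings to define redundancy.

## 6. Examples and Comparisons to Previous Measures

### 6.1. Qualitative Comparison

Table 1 compares the new measures with Blackwell redundancy, the original measure $I_\cap^{\rm WB}$ [1], the minimum mutual information $I_\cap^{\rm MMI}$ [21], and $I_\cap^{\rm BROJA}$ [3]. Entries for the earlier measures follow [2,4].

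**Table 1.** Properties of redundancy measures.

| | $\bar I_\cap^{\,\tau}$ | $I_\cap^\square$ | $I_\cap^\prec$ | $I_\cap^{\rm WB}$ | $I_\cap^{\rm MMI}$ | $I_\cap^{\rm BROJA}$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Any number of sources | ✓ | ✓ | ✓ | ✓ | ✓ | |
| Monotonicity | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Independent identity | ✓ | ✓ | ✓ | | | ✓ |
| Pairwise marginals | ✓ | | ✓ | ✓ | ✓ | ✓ |
| Blackwell property | ✓ | | ✓ | | | ✓ |
| Additivity | ✓ | ✓ | ✓ | | | ✓ |
| Channel continuity | ✓ | ✓ | | ✓ | ✓ | ✓ |
| Full continuity | | ✓ | | ✓ | ✓ | ✓ |

### 6.2. Quantitative Comparison

1. For the system in Equation (2), $\bar I_\cap^{\,\tau}$ tends to $2/3$ bit as $a\to0$, whereas $I_\cap^\prec=0$ for all $a\ne0$.

2. For the AND gate with independent uniform inputs, the two source channels coincide. Hence $\bar I_\cap^{\,\tau}=I_\cap^\prec\approx0.311$ bits, while $I_\cap^\square=0$.

3. The Overlap gate has sources $(A,B)$, $(A,C)$, $(A,D)$ built from independent uniform bits, and target $(A,B,C,D)$. By additivity, both new measures give 1 bit.

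4. For the COPY gate of Section 5.1 with $0<\theta\le1/2$, we have $\bar I_\cap^{\,\tau}=I_\cap^\prec=0$. In contrast,
$$I_\cap^\square=1+2h(\theta)+2\theta\log_2u-\log_2(1+6u+u^2),\qquad \theta=\frac{3u+u^2}{1+6u+u^2},\tag{9}$$
where $h$ is the binary entropy and $0<u\le1$. This equals 0 at $\theta=1/2$ and tends to 1 bit as $\theta\to0$.

## 7. Discussion and Future Work

Several natural combinations of PID axioms are known to be inconsistent [8,9]. Our results show that continuity and additivity are consistent with the Williams–Beer axioms for any number of sources. They also separate two causes of discontinuity in Blackwell redundancy. The first is exact simulation, which can be removed without losing the Blackwell property. The second is that an order on channels treats a very rare target outcome like any other, and removing it requires a different kind of definition.

We have not found a single additive measure with both full continuity and the Blackwell property, and we do not know whether one exists for all $n$. We also do not claim that our measures are unique, or that their Möbius inversions are nonnegative. As in [4], we do not assume inclusion-exclusion.

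Computation is another direction for future work. We have no efficient algorithm for $\bar I_\cap^{\,\tau}$, and the convex program (8) grows quickly with $n$. Efficient methods for Blackwell redundancy have recently been found in the Gaussian case [22], and it would be useful to have analogues for the measures introduced here.

## Appendix A. Properties of the Relaxed Orders

*Proof of Lemma 1.* (1) Suppose $A\prec B$. Then $\delta_p(A,B)=0$, inequality (3) holds by data processing, and $\rho_A\ge\rho_B$ by the Cauchy–Schwarz inequality. Thus $A\sqsubset_\lambda B$ for every $\lambda$, which also gives reflexivity. Conversely, (4) with $\lambda=0$ and a uniform prior gives $A\prec B$.

For $0<\lambda<\infty$, applying (4) to priors supported on two points shows that

$$A\sqsubset_\lambda B\quad\Longrightarrow\quad\Delta(y,y'):=\rho_A(y,y')-\rho_B(y,y')\ge0\ \text{ for all }y,y'.\tag{A1}$$

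Hence (4) remains true when $\lambda$ increases. For transitivity, note that $G_p(A,C)=G_p(A,B)+G_p(B,C)$. Also $\delta_p(A,C)\le\delta_p(A,B)+\delta_p(B,C)$, by composing the two simulating channels.

(2) The case $\lambda=0$ is immediate. Otherwise, by transitivity and the symmetry between the factors, it suffices to show that $A\otimes V\sqsubset_\lambda B\otimes V$ for every channel $V$.

Let $p(y,u)$ be a prior on the product. Define $r(y,v)=\sum_up(y,u)V_u(v)$. Let $r(v)$ be its marginal, and let $r_v$ be the conditional distribution of $y$ given $v$. By the chain rule,

$$I_p(B\otimes V)-I_p(A\otimes V)=\sum_vr(v)\big[I_{r_v}(B)-I_{r_v}(A)\big]\ge0.$$

For finite $\lambda$, simulate $A\otimes V$ by keeping the output $v$ and applying to the output of $B$ a channel that is optimal for $r_v$. This gives

$$\begin{aligned}\delta_p(A\otimes V,B\otimes V)&\le\sum_vr(v)\,\delta_{r_v}(A,B)\\&\le\lambda\sum_{y,y'}\Delta(y,y')\sum_v\sqrt{r(y,v)\,r(y',v)}\\&\le\lambda\sum_{y,y'}\Delta(y,y')\sum_{u,u'}\sqrt{p(y,u)\,p(y',u')}\;\rho_V(u,u').\end{aligned}$$

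The last step uses (A1) and the subadditivity of the square root. Bhattacharyya coefficients multiply under products, so the last line equals $\lambda G_p(A\otimes V,B\otimes V)$.

(3) Apply (3) and (4) to priors supported on $\mathcal Y\times\{u\}$. This shows that $y\mapsto Q_{(y,u)}$ lies below $y\mapsto B_y\otimes B'_u$. The latter channel is Blackwell equivalent to $B$. ∎

## Appendix B. Stability under Perturbation

*Proof of Lemma 2.* Partition $\mathcal Y$ into classes on which the rows of $W$ are equal. By (3), applied to priors supported in one class, the rows of $Q$ are also equal within each class. If there is only one class, then $Q^\eta$ has constant rows and lies below every channel. Assume therefore that there are at least two classes.

Let $m=|\mathcal Y|$, and let $M$ be the number of outputs of $Q$. For a prior $p$, let $C$ be a class of largest probability, and put $s=s(p)=1-p(C)$.

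**Inequality (3).** Mutual information is convex in the channel, so for every $p$,

$$I_p(Q^\eta)\le(1-\eta)I_p(Q)\le(1-\eta)I_p(W).\tag{B1}$$

Set $s_0=\eta^2/(4M)$. On the compact set $\{p:s(p)\ge s_0\}$, the function $I_p(W)$ is positive and therefore bounded away from zero. By uniform continuity, every $W'$ close enough to $W$ satisfies

$$I_p(W')\ge(1-\eta/2)\,I_p(W)\qquad\text{whenever }s(p)\ge s_0.\tag{B2}$$

Together with (B1), this gives $I_p(Q^\eta)\le I_p(W')$ when $s\ge s_0$. When $s=0$, we have $I_p(Q^\eta)=0$.

It remains to treat $0<s<s_0$. Write $p=(1-s)a+sb$, with $a$ supported on $C$ and $b$ supported outside $C$. Let $p_0=(1-s_0)a+s_0b$, so that $s(p_0)=s_0$. The prior $p$ is a mixture of $a$ and $p_0$, with weight $s/s_0$ on $p_0$. Concavity in the prior gives

$$I_p(W')\ge\frac s{s_0}I_{p_0}(W').\tag{B3}$$

Let $r$ be the common row of $Q^\eta$ on $C$. Put $\bar q=\sum_yb(y)Q^\eta_y$ and $d=\sum_yb(y)D(Q^\eta_y\|r)$. For $0\le t\le1$,

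$$I_{(1-t)a+tb}(Q^\eta)=td-D\big(r+t(\bar q-r)\,\|\,r\big).$$

In particular, $I_p(Q^\eta)\le sd$. Every entry of $r$ is at least $\eta/M$. Using in turn the bound $D\le\chi^2$, Pinsker's inequality and the convexity of $D$, we obtain

$$D\big(r+s_0(\bar q-r)\,\|\,r\big)\le s_0^2\frac M\eta\Big(\sum_x|\bar q(x)-r(x)|\Big)^2\le s_0^2\frac{2M}\eta\,d=\frac\eta2s_0d.$$

Hence $I_{p_0}(Q^\eta)\ge(1-\eta/2)s_0d$. Combining this with (B3), and with (B2) and (B1) at $p_0$, gives

$$I_p(W')\ge\frac s{s_0}\cdot\frac{1-\eta/2}{1-\eta}\,I_{p_0}(Q^\eta)\ge\frac{(1-\eta/2)^2}{1-\eta}\,sd\ge sd\ge I_p(Q^\eta).$$

**Inequality (4).** Let $\lambda<\infty$. For all $W'$ close enough to $W$,

$$\rho_{W'}\le\rho_W+\tfrac\eta2(1-\rho_W)$$

on every pair $(y,y')$. For pairs in different classes this follows from continuity, and for pairs in the same class the right side is 1. The Cauchy–Schwarz inequality gives $\rho_{Q^\eta}\ge(1-\eta)\rho_Q+\eta$. Therefore

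$$\rho_{Q^\eta}-\rho_{W'}\ge(1-\eta)(\rho_Q-\rho_W)+\tfrac\eta2(1-\rho_W).$$

Let $\gamma>0$ be the smallest value of $1-\rho_W$ on pairs in different classes. Since $p(C)\ge1/m$,

$$\sum_{y,y'}\sqrt{p(y)p(y')}\,\big(1-\rho_W(y,y')\big)\ge\gamma\sum_{y\in C}\sqrt{p(y)}\sum_{y'\notin C}\sqrt{p(y')}\ge\gamma\sqrt{s/m}.$$

Using (4) for $Q$ and $W$, we conclude that

$$\lambda G_p(Q^\eta,W')\ge(1-\eta)\,\delta_p(Q,W)+\frac{\lambda\eta\gamma}{2\sqrt m}\sqrt s.\tag{B4}$$

Let $\varepsilon=\max_y\|W'_y-W_y\|$. We can simulate $Q^\eta$ from $W'$ in two ways. Ignoring the source and sampling the common row on $C$ gives an error of at most $s$. Using the optimal simulation of $Q$ from $W$, and then adding the uniform noise, gives an error of at most $(1-\eta)\delta_p(Q,W)+\varepsilon$. Hence

$$\delta_p(Q^\eta,W')\le(1-\eta)\,\delta_p(Q,W)+\min(s,\varepsilon)\le(1-\eta)\,\delta_p(Q,W)+\sqrt{s\varepsilon}.$$

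By (B4), inequality (4) holds for all $p$ once $\sqrt\varepsilon\le\lambda\eta\gamma/(2\sqrt m)$. ∎

## Appendix C. Additivity and Continuity of $I_\cap^\lambda$ and $\bar I_\cap^{\,\tau}$

*Proof of Theorem 3.* Symmetry, Monotonicity and Pairwise marginals follow from the definition. Self-redundancy follows from reflexivity and (3). By transitivity, the feasible set does not change when we add a source that is Blackwell above an existing one. This gives Deterministic equality and Target equality.

**Additivity.** For two independent systems, the combined sources have channels $W_i\otimes W_i'$. If $Q$ and $Q'$ are feasible for the separate systems, then $Q\otimes Q'$ is feasible for the combined system by Lemma 1(2). Its mutual information is the sum of the two, which proves superadditivity.

Conversely, let $Q$ be feasible for the combined system. Independence gives $I(Q;Y)\le I(Q;Y\mid Y')$, so the chain rule yields (5). By Lemma 1(3), each channel $y\mapsto Q_{(y,u)}$ is feasible for the first system. Conditional on $Y'=u$, the prior of $Y$ is still $P_Y$. Hence $I(Q;Y\mid Y')$ is at most the redundancy of the first system. The same argument bounds $I(Q;Y'\mid Y)$, which proves subadditivity.

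A COPY gate with independent sources is the product of two systems that each contain a constant source. Independent identity follows.

**Continuity.** Fix $\mathcal Y$ and a common output alphabet for the sources. For any prior $p$ and any nonempty compact set $\mathcal W$ of channels on these alphabets, define

$$F_\lambda(p,\mathcal W)=\sup\{I_p(Q):Q\sqsubset_\lambda W\text{ for all }W\in\mathcal W\}.$$

No rows are deleted in this definition. When $P_Y$ has full support, $I_\cap^\lambda=F_\lambda(P_Y,\{W_1,\dots,W_n\})$.

With the Hausdorff metric on sets, the pairs $(p,\mathcal W)$ form a compact metric space. It therefore suffices to show that $F_\lambda$ is continuous, since uniform continuity then gives a modulus that does not depend on $n$. Let $(p_j,\mathcal W_j)\to(p,\mathcal W)$.

For the lower bound, let $Q$ be feasible for $\mathcal W$. By Lemma 2, $Q^\eta$ lies below every channel in an open set containing $\mathcal W$. This open set contains $\mathcal W_j$ for large $j$, so

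$$\liminf_j F_\lambda(p_j,\mathcal W_j)\ge I_p(Q^\eta).$$

Letting $\eta\to0$ and taking the supremum over $Q$ shows that the left side is at least $F_\lambda(p,\mathcal W)$.

For the upper bound, fix $\varepsilon>0$. Partition the simplex over $\mathcal Y$ into finitely many convex cells, on each of which the entropy varies by at most $\varepsilon$. Given a channel and a prior, merge the outputs whose posteriors lie in the same cell. This loses at most $\varepsilon$ of mutual information. It also preserves feasibility, because the merged channel is Blackwell below the original.

We can therefore choose channels $Q_j$ on one fixed output alphabet, feasible for $\mathcal W_j$, with

$$I_{p_j}(Q_j)\ge F_\lambda(p_j,\mathcal W_j)-2\varepsilon.$$

Pass to a subsequence that attains the upper limit of the right side and on which $Q_j\to Q$. Each $W\in\mathcal W$ is a limit of channels from the sets $\mathcal W_j$. For a fixed test prior, all terms in (3) and (4) are continuous in the channels, so $Q\sqsubset_\lambda W$. Hence

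$$\limsup_jF_\lambda(p_j,\mathcal W_j)\le F_\lambda(p,\mathcal W)+2\varepsilon.$$

**The limit $\lambda\downarrow0$.** By Lemma 1(1), $F_\lambda$ is nondecreasing in $\lambda$. Repeat the last argument with $(p,\mathcal W)$ fixed and $\lambda_j\downarrow0$. Since $G$ is bounded, the limiting channel satisfies (4) with $\lambda=0$. It is therefore Blackwell below every source, and $F_{\lambda_j}\to F_0$. ∎

*Proof of Theorem 4.* The integrand in (6) is monotone in $\lambda$ and bounded by $\log|\mathcal Y|$. Additivity, the Williams–Beer axioms, Independent identity, Target equality and Pairwise marginals are all preserved by averaging. By dominated convergence, $\tau^{-1}\int_0^\tau F_\lambda\,d\lambda$ is continuous on the compact space used above, and hence uniformly continuous. The limit $\tau\downarrow0$ follows from Theorem 3(3).

For the Blackwell property, note that

$$I_\cap^\prec\le I_\cap^\lambda\le I(X_i;Y).$$

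If $W_i\prec W_j$ for all $j$, these three quantities are equal, so $\bar I_\cap^{\,\tau}=I(X_i;Y)$. Conversely, suppose that $\bar I_\cap^{\,\tau}=I(X_i;Y)$. Then $I_\cap^\lambda=I(X_i;Y)$ for almost every $\lambda\in(0,\tau)$, and Theorem 3(3) gives $I_\cap^\prec=I(X_i;Y)$. The Blackwell property of $I_\cap^\prec$ [4] then gives $W_i\prec W_j$ for all $j$. ∎

*Proof of Corollary 5.* Let $k$ bound the alphabet sizes. By Theorem 4 and the bound $P_Y\ge\beta$, there is a $\xi>0$, independent of $n$, with the following property. If every empirical frequency of an event $\{X_i=x,Y=y\}$ is within $\xi$ of its probability, then every target outcome is observed and the error is at most $\varepsilon$. With $N$ samples, Hoeffding's inequality bounds the probability that this fails by $2nk^2e^{-2N\xi^2}$. ∎

## Appendix D. Properties of $I_\cap^\square$

*Proof of Theorem 7.* We first note that (8) is unchanged if the state $Z$ is enlarged to $(Z,T)$ for some further variable $T$. Dropping $T$ from a cube coupling cannot increase the objective. Conversely, given a coupling of $Z$, draw each $T^S$ from $P_{T|Z}(\cdot\mid Z^S)$ using fresh randomness. Then $Y^\varnothing-Z^{[n]}-T^{[n]}$ is a Markov chain, so the objective is unchanged. When comparing different sources or targets, we may therefore use one state that contains them all.

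**Symmetry and Target monotonicity.** The first follows by permuting the directions of the cube. The second follows from data processing.

**Self-redundancy.** For $n=1$, the state $Z^{\{1\}}$ determines $X_1^\varnothing$, so the objective is at least $I(X_1;Y)$. Equality holds when the two states are conditionally independent given their common value of $X_1$.

**Monotonicity.** A coupling for $n-1$ sources extends to $n$ sources by setting $Z^{S\cup\{n\}}=Z^S$. The objective is unchanged.

**Deterministic equality.** Suppose that $X_i=f(X_n)$ with $i<n$. Given a coupling for $n$ sources, define for $S\subseteq[n-1]$

$$\tilde Z^S=\begin{cases}Z^{S\cup\{n\}}&\text{if }i\in S,\\ Z^S&\text{if }i\notin S.\end{cases}$$

An edge of the new cube in a direction $j\neq i$ is an edge of the old cube in direction $j$. An edge in direction $i$ consists of an old edge in direction $i$ followed by one in direction $n$, and both preserve $X_i$. Thus $\tilde Z$ is a cube coupling for the first $n-1$ sources, with the same two endpoints. This gives the inequality opposite to Monotonicity.

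**Target equality.** If $X_n=Y$, then $Y^{\{n\}}=Y^\varnothing$. The face $(Z^{S\cup\{n\}})_{S\subseteq[n-1]}$ is then a coupling for the other sources with the same objective. Again, this reverses Monotonicity.

**Additivity.** The independent product of two optimal couplings is a coupling for the combined system, and the objectives add. Conversely, any coupling of the combined state $(Z,Z')$ restricts to a coupling of each system. Since $Y^\varnothing$ and $Y'^\varnothing$ are independent,

$$I\big(Y^\varnothing,Y'^\varnothing;Z^{[n]},Z'^{[n]}\big)\ge I\big(Y^\varnothing;Z^{[n]}\big)+I\big(Y'^\varnothing;Z'^{[n]}\big).$$

**Independent sources.** Suppose that $X_1$ and $X_2$ are independent. Draw $x_1,x_1'\sim P_{X_1}$ and $x_2,x_2'\sim P_{X_2}$ independently. Assign the pairs

$$(x_1,x_2),\quad(x_1,x_2'),\quad(x_1',x_2),\quad(x_1',x_2')\tag{D1}$$

to the vertices $\varnothing,\{1\},\{2\},\{1,2\}$. Draw the target at each vertex from $P_{Y|X_1X_2}$ using fresh randomness. The endpoints are independent, so $I_\cap^\square(X_1;X_2\to Y)=0$. In particular, Independent identity holds.

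**Full continuity.** Let $P_j\to P$. Any limit point of optimal couplings for $P_j$ is a cube coupling for $P$, and the objective is continuous. Hence $\liminf_jI_\cap^\square(P_j)\ge I_\cap^\square(P)$.

For the other direction, put $1-\varepsilon_j=\min_{z:P(z)>0}P_j(z)/P(z)$. Then $\varepsilon_j\to0$, and $P_j=(1-\varepsilon_j)P+\varepsilon_jR_j$ for some distribution $R_j$. With probability $1-\varepsilon_j$, use an optimal coupling for $P$. Otherwise, place a single sample from $R_j$ at every vertex. This is a cube coupling for $P_j$, and it converges to the optimal coupling for $P$. Hence $\limsup_jI_\cap^\square(P_j)\le I_\cap^\square(P)$. ∎

## Appendix E. Miscellaneous Derivations

*Proof of Lemma 6.* (1) If $Q\sqsubset X$, the two assumptions on $\sqsubset$ give $I_\cap(Q;X\to Y)=I(Q;Y)$. The Blackwell property then gives $Q\prec X$. Hence $I_\cap\le I_\cap^\prec$, and the right side is zero in Equation (2) for $a\ne0$. At $a=0$, the Blackwell property requires the value $2/3$ bit.

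(2) If $Q\sqsubset W$, then $I_p(Q)\le I_p(W)$ for all priors of full support, and by continuity for all priors. So $Q$ has equal rows wherever $W$ does. In the COPY gate with $0<\theta<1$, the row of a feasible $Q$ at $(x_1,x_2)$ therefore depends on neither coordinate, and $I(Q;Y)=0$. At $\theta=0$, the choice $Q=X_1=X_2$ is feasible and gives 1 bit. ∎

*Cube redundancy on the COPY gate.* Every cube coupling has the form (D1), where each of the four pairs is distributed as $(X_1,X_2)$. The objective satisfies

$$I(x_1,x_2;x_1',x_2')\ge I(x_1;x_2')=I(X_1;X_2).$$

If $X_1-U-X_2$ is a Markov chain, drawing the four variables independently given $U$ yields an objective of at most $I(X_1,X_2;U)$. The minimum of this bound over $U$ is Wyner's common information.

For Equation (9), let $e\in\{0,1\}^4$ record which of the four pairs disagree. It has even weight, and each coordinate has mean $\theta$. The objective is

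$$2+2h(\theta)-H(x_1,e)\ge1+2h(\theta)-H(e).$$

Define $\pi(e)=u^{|e|/2}/(1+6u+u^2)$ on vectors of even weight. Then

$$H(e)\le\mathbb E[-\log_2\pi(e)]=\log_2(1+6u+u^2)-2\theta\log_2u.$$

Both bounds are attained when $e\sim\pi$ and $x_1$ is an independent uniform bit.

*Union information.* By [4, Appendix G], Blackwell union information is the minimum of $I(Y;\tilde X_1,\dots,\tilde X_n)$ over joint distributions with the given source–target marginals. Two arguments from Appendix D apply to it directly. Products and marginals of feasible distributions are feasible, and mutual information is superadditive over independent targets. This gives additivity. Limits of feasible distributions are feasible, and if $\tilde P$ is feasible for $P$, then $(1-\varepsilon_j)\tilde P+\varepsilon_jR_j$ is feasible for $P_j$. This gives full continuity. For two sources, both facts are known [2,3].
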